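# Criteria for Copositivity and the Effective Dimension of a Function on the Simplex

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f$ be a continuous function on the standard simplex of $\mathbb R^n$ whose curvature in the $\ell_1$ norm is bounded above by one, for example $x^TAx$ with $|a_{ij}|\le1$. An effective dimension $K\ge\log 2n$ is defined through the Gaussian widths of the sets of near-minimizers of $f$. A deterministic method finds the global minimum to accuracy $\delta$ in $2^{O(K)}(\log(2/\delta))^{O(1)}$ operations. Conversely, if values and derivatives at $M$ points certify the minimum against all smooth changes of $f$ with second partial derivatives bounded by one, then $K=O(\log 2nM)$. On each instance, the work is therefore polynomial in $n$, $\log(2/\delta)$, and the size of the shortest such certificate. Applications are an exact copositivity test for integer matrices and a bound for functions with a random linear term.

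## 1. INTRODUCTION

The finite criteria for copositivity collected and developed by Väliaho [18] search the principal submatrices of a matrix. Another family of tests searches the standard simplex, by a grid [2, 7, 14] or by subdivision [3]. The problem is co-NP-complete [13], but matrices differ greatly in difficulty. We ask what determines the cost of searching the simplex for a given matrix, and whether one method can come close to the best search for every matrix.

We answer these questions for searches that rely on local information and a bound for the curvature. The answer holds for every continuous $f$ whose $\ell_1$ curvature is bounded above by one, and so, after scaling, for forms of any degree. Let $K\ge\log 2n$ be the least integer such that, for every $\tau\ge\delta$, the points within $\tau$ of the minimum value can be covered by $e^K$ sets of Gaussian width at most $\sqrt{K\tau}$. Then the minimum can be found to accuracy $\delta$ in $2^{O(K)}(\log(2/\delta))^{O(1)}$ operations, without knowing $K$ (Theorem 4.1). On the other hand, a local certificate needs $2^{\Omega(K)}/2n$ points, even if they are chosen with full knowledge of $f$ (Theorem 4.2). We deduce a test for copositivity and strict copositivity (Theorem 4.3). Finally, we show that adding a Gaussian linear term of size $\sigma$ to any such $f$ gives $K=O(\log n+\sqrt{\log n}/\sigma\eta)$ with probability at least $1-\eta$ (Theorem 5.1).

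Comparisons with the best possible search are known for Lipschitz functions, in one variable [11] and in several [1]. The bounds in [1] match only up to factors exponential in the number of variables. Here the loss is polynomial, with an absolute exponent. That exponent is very large, and we claim no practical efficiency. We also claim no improvement in the worst case, and no optimality against tests that exploit the algebraic structure of the matrix.

## 2. PRELIMINARIES

Throughout, $n\ge2$, $0<\delta\le1$, and $\Delta=\{x\in\mathbb R^n_+ : \|x\|_1=1\}$. The $i$th coordinate vector is $e_i$, and the unit ball of the $\ell_1$ norm is $B_1$. Logarithms are natural unless a base is shown. All constants implied by $O$ and $\Omega$ are absolute. An *operation* is an arithmetic operation, a comparison, or an evaluation of the function being minimized.

The *Gaussian width* of a nonempty bounded set $T\subset\mathbb R^n$ is
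$$w(T)=\mathbb E\sup_{x\in T}g^Tx,$$
where $g$ is a standard normal vector. It is monotone under inclusion and additive under sums of sets. It is unchanged by translation and by taking the convex hull, and is not increased by coordinate projection. A set of $m$ vectors of Euclidean norm at most one has width at most $\sqrt{2\log m}$. In particular, $w(B_1)\le\sqrt{2\log 2n}$.

We use the chain rule for mutual information [6] and the following two results.

**THEOREM 2.1** (Sudakov; see [12]). *If $T$ contains $m$ points at mutual Euclidean distances at least $r$, then $\log m=O(w(T)^2/r^2)$.*

**THEOREM 2.2** (Hopf; see [9, Chapter VIII]). *Let $P$ be a Markov operator preserving a probability measure, and let $u$ be integrable. For $a>0$, the set where $\sup_{k\ge1}k^{-1}\sum_{j<k}P^ju>a$ has measure at most $\mathbb E|u|/a$.*

The first of these gives a count of lattice points.

**THEOREM 2.3.** *If $S\subset\mathbb Z^m$ is finite and nonempty, and $k\ge\max(m,1)$, then*
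$$\log|S|\le k/4+O(w(S)^2/k).$$

*Proof.* A maximal subset of $S$ with mutual distances at least $\sqrt{k/20}$ has $\exp O(w(S)^2/k)$ points. The number of lattice points within that distance of any one of them is at most
$$e^{4k/20}\Bigl(\sum_{j\in\mathbb Z}e^{-4j^2}\Bigr)^m\le e^{k/4}.\qquad∎$$

## 3. BASIC THEORY

**DEFINITION 3.1.** A continuous function $f:\Delta\to\mathbb R$ is called *semiconcave* if for every $x\in\Delta$ there is a vector $a$ such that
$$f(y)\le f(x)+a^T(y-x)+\|y-x\|_1^2\qquad\text{for all }y\in\Delta.\tag{3.1}$$

**REMARK 3.1.** Any $C^2$ function with $|\partial_i\partial_jf|\le2$ is semiconcave. This includes $x^TAx$ when $|a_{ij}|\le1$. Adding a linear function preserves semiconcavity.

In the rest of this section $f$ is semiconcave. We write
$$f^*=\min_\Delta f,\qquad \gamma(x)=f(x)-f^*,\qquad N(\tau)=\{x\in\Delta:\gamma(x)\le\tau\}.$$

**DEFINITION 3.2.** The *effective dimension* $K=K(f,\delta)$ is the least integer $K\ge\log 2n$ such that, for every $\tau\ge\delta$, the set $N(\tau)$ is covered by at most $e^K$ sets of width at most $\sqrt{K\tau}$.

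**REMARK 3.2.** The cover consisting of $\Delta$ alone shows that $K\le\lceil2\delta^{-1}\log 2n\rceil$. Also, $K(f/2,\delta/2)\le2K(f,\delta)$.

**DEFINITION 3.3.** A *walk* from $x\in\Delta$ is a martingale $x=x^0,x^1,\dots,x^m$ with values in $\Delta$, defined on a finite probability space. Its *cost* is $\mathbb E\sum_t\|x^t-x^{t-1}\|_1^2$.

**REMARK 3.3.** Applying (3.1) at each step, we find that a walk of cost $c$ satisfies
$$\mathbb E\gamma(x^m)\le\gamma(x)+c.\tag{3.2}$$
If a walk is continued from its endpoint, the expected cost of the continuation is added. If $k$ independent copies of a walk are run one after another, their average is a walk of cost $c/k$. This is Maurey's sampling argument [16]; cf. [14].

It is convenient to change one coordinate at a time and to normalize afterwards. For $y\in\mathbb R^n_+$ with $s=\|y\|_1$, put
$$\Gamma(y)=s\,\gamma(y/s)+(s-1)^2,$$
where the first term is zero if $y=0$.

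**THEOREM 3.1.** *Let $y^0,\dots,y^m$ be a martingale in $\mathbb R^n_+$ on a finite probability space. Suppose that it starts from $x\in\Delta$ and that each step changes at most one coordinate. Put $s=\|y^m\|_1$ and $v=\mathbb E\sum_t\|y^t-y^{t-1}\|_1^2$. Then $\mathbb E(s-1)^2=v$, and*

(i) *under the probability measure with density $s$, the points $y^t/\|y^t\|_1$ form a walk from $x$ of cost at most $8v$;*

(ii) $\mathbb E\,\Gamma(y^m)\le\gamma(x)+9v$.

*Proof.* The numbers $s_t=\|y^t\|_1$ form a martingale with $s_0=1$. Its increments $d_t$ satisfy $|d_t|=\|y^t-y^{t-1}\|_1$, whence $\mathbb E(s-1)^2=v$.

Under the new measure all the $s_t$ are positive. The conditional mean of $y^t/s_t$ given the past is then $y^{t-1}/s_{t-1}$. Moreover,
$$\|y^t/s_t-y^{t-1}/s_{t-1}\|_1\le\frac{2|d_t|}{\max(s_{t-1},s_t)}.$$
The cost is therefore at most
$$4\,\mathbb E\sum_t\frac{d_t^2}{\max(s_{t-1},s_t)}\le8\,\mathbb E(s\log s)\le8\,\mathbb E\,s(s-1)=8v.$$
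Here terms with $s_{t-1}=0$ are omitted, and the first inequality is Taylor's formula for $u\log u$, whose second derivative is $1/u$. This proves (i). By (3.2), $\mathbb E[s\gamma(y^m/s)]\le\gamma(x)+8v$, which gives (ii). ∎

**THEOREM 3.2.** *Let $\tau\ge\delta$ and $\lambda>0$.*

(i) *The set $\{y\ge0:\Gamma(y)\le\tau\}$ is covered by at most $e^K$ sets of width at most $6\sqrt{K\tau}$.*

(ii) *A vector in this set has $O(K+\sqrt{K\tau}/\lambda)$ coordinates that are at least $\lambda$.*

*Proof.* Let $\Gamma(y)\le\tau$ and $s=\|y\|_1$.

(i): If $s\ge1/2$, then $y/s\in N(2\tau)$ and $\|y-y/s\|_1\le\sqrt\tau$. If $s<1/2$, then $\sqrt\tau>1/2$, and $y$ is within $\ell_1$ distance $3\sqrt\tau$ of every point of $\Delta$. In both cases $y\in N(2\tau)+3\sqrt\tau B_1$. This set has a cover of the required size by sets of width at most $4\sqrt{2K\tau}$.

(ii): Let $k$ be the number of such coordinates. If $s<1/2$, then $k\lambda<\sqrt\tau$. So assume that $s\ge1/2$ and $m=\lfloor k/2\rfloor\ge1$.

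Form $m$ disjoint pairs $(i,j)$ from these coordinates. For each pair add $\pm\lambda(e_i-e_j)$ to $y$, with independent fair signs. After division by $s$ this is a walk of cost $4m\lambda^2/s^2$. By (3.2), the mean of $\Gamma$ over the $2^m$ resulting vectors is at most $\tau+8m\lambda^2$. At least half of them thus have $\Gamma\le\tau':=2\tau+16m\lambda^2$.

By (i), at least $2^{m-1}e^{-K}$ of these vectors lie in a set of width at most $6\sqrt{K\tau'}$. Subtract $y$, keep one coordinate from each pair, and divide by $\lambda$. Theorem 2.3 gives
$$(m-1)\log2-K\le\frac m4+O\Bigl(K+\frac{K\tau}{m\lambda^2}\Bigr),$$
and the assertion follows. ∎

The next theorem is the main tool. It replaces a list of near-minimizers, however long, by a short list that can be reached by cheap walks. The proof rounds the coordinates in turn, taking larger steps for coordinates that the earlier outcomes have made unlikely. The principle that a small Gaussian width limits entropy appears in another form in [10].

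**THEOREM 3.3.** *Let $\delta\le\rho\le320$, and let $Z\subset N(\rho)$ be finite and nonempty. Given $Z$ and $\rho$, one can compute a set $Y'\subset\Delta$ such that*

(i) $|Y'|\le2^{O(K)}\log 2|Z|$;

(ii) *from every $z\in Z$ there is a walk of cost at most $\rho/960$ that ends in $Y'$ with probability at least $71/72$.*

*The computation is deterministic, does not use $K$, and takes $2^{O(K)}(|Z|\log(4/\delta))^{O(1)}$ operations.*

*Proof.* Put $\varepsilon=10^{-5}$. Let $\bar k$ be the least positive integer with $2^{\bar k^2}\ge n$, so that $\bar k^2=O(K)$. Let $H\ge\bar k^2$ be an integer, to be chosen below. Let $\lambda$ be the largest integral power of $2$ with $H\lambda^2\le\varepsilon\rho$. Thus $\rho/\lambda^2=O(H)$.

*Step 1: The rounding process.* Choose $z$ uniformly from $Z$ and set $y=z$. We treat $i=1,\dots,n$ in turn, producing a bit $b_i$ at each step. Given $b_1,\dots,b_{i-1}$, define
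$$p(k)=\mathbb E\bigl[\min(1,z_i/\lambda k)\mid b_1,\dots,b_{i-1}\bigr].$$
Let $k_i$ be the least $k\in\{1,\dots,\bar k\}$ with $p(k)\ge2^{-k^2}$. If there is none, let $k_i=\bar k$. Put $p_i=p(k_i)$. Since $p(k)$ is nonincreasing,
$$2^{-k_i^2}-1/n\le p_i\le2^{-(k_i-1)^2}.\tag{3.3}$$
Take $b_i=1$ with probability $\min(1,z_i/\lambda k_i)$, and $b_i=0$ otherwise. Then set
$$y_i=b_i\max(z_i,\lambda k_i).$$

The *charge* of this step is $b_ik_i^2+2^{-k_i^2}$. The process is *aborted* as soon as the total charge exceeds $H$. Sums over $i$ below refer to the steps actually made. We always have
$$R:=\sum_ib_ik_i^2\le H+\bar k^2\le2H.$$
If the process is not aborted, $y$ has at most $H$ nonzero coordinates. We then finish by rounding each of them randomly to an adjacent multiple of $\lambda$, preserving its mean.

For each fixed $z$ the whole process is a martingale as in Theorem 3.1. The conditional variance of step $i$ is at most $\lambda^2k_i^2$ times the conditional probability that $b_i=1$. Hence
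$$v\le2H\lambda^2+H\lambda^2/4\le3\varepsilon\rho,\qquad \mathbb E\,\Gamma(y)\le2\rho.\tag{3.4}$$
The second inequality holds both before and after the final rounding.

For any given length, at most $4^H$ bit strings occur without abortion. To see this, give the two branches at step $i$ the weights $2^{-k_i^2}$ for $b_i=1$ and $1-2^{-k_i^2}$ for $b_i=0$. Since $1-u\ge4^{-u}$ on $[0,1/2]$, the product of the weights along such a string is at least $4^{-H}$. These products sum to at most one.

*Step 2: There is an absolute constant $C_0$ such that, for $H\ge C_0K$, the probability of abortion is at most $\varepsilon/2$.*

By (3.3),
$$\mathbb E\sum_i2^{-k_i^2}\le\mathbb E\sum_ib_i+1\le\mathbb ER+1.$$
The probability of abortion is thus at most $(2\mathbb ER+1)/H$.

In this step, $y$ is the vector before the final rounding, or at abortion if that occurs. Put $a=32/\varepsilon$. Cover $\{\Gamma\le a\rho\}$ by sets $T_1,T_2,\dots$ as in Theorem 3.2(i). Let $c$ be the least index with $y\in T_c$ if $\Gamma(y)\le a\rho$, and let $c=0$ otherwise. By (3.4), the event $c=0$ contributes at most $4H/a$ to $\mathbb ER$. The remaining contribution is
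$$\mathbb E\Bigl[\mathbf 1_{c\ne0}\sum_iq_ik_i^2\Bigr],\qquad q_i=\Pr(b_i=1\mid b_1,\dots,b_{i-1},c).\tag{3.5}$$
We divide the steps into three cases. The case to which step $i$ belongs is determined by $b_1,\dots,b_{i-1}$ and $c$.

*Case 1: $k_i<8$.* These steps contribute at most $49\,\mathbb E[\mathbf 1_{c\ne0}\sum_ib_i]$ to (3.5). Since $b_i=1$ implies $y_i\ge\lambda$, this is $O(K+\sqrt{KH})$ by Theorem 3.2(ii).

*Case 2: $k_i\ge8$ and $q_i\ge2^{-k_i^2/2}$.* By (3.3), $q_i/p_i\ge2^{k_i^2/4}$. The relative entropy of the two Bernoulli laws therefore satisfies
$$D(q_i\|p_i)\ge q_i\log(q_i/p_i)-q_i\ge q_ik_i^2/8.$$
By the chain rule, $\mathbb E\sum_iD(q_i\|p_i)$, taken over all steps, is the mutual information between $c$ and the bit string. This is at most $\log(e^K+1)$. So these steps contribute $O(K)$.

*Case 3: $k_i\ge8$ and $q_i<2^{-k_i^2/2}$.* Let $u_i$ be the level that a standard normal variable exceeds with probability $q_i$. A level $t\ge4$ is exceeded with probability at least $e^{-t^2}$, so $u_i\ge k_i/2$.

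Construct a vector $g$, using fresh randomness for each coordinate. For a step of Case 3, let $g_i$ be a standard normal variable conditioned on $g_i>u_i$ if $b_i=1$, and on $g_i\le u_i$ if $b_i=0$. For every other index, let $g_i$ be standard normal.

Given $c$ and all $b_j,g_j$ with $j<i$, the variable $g_i$ is standard normal. Hence $g$ is a standard normal vector given $c$. Indices outside Case 3 contribute nothing to $\mathbb E[g^Ty\mid c]$. In Case 3, $b_i=0$ gives $y_i=0$, while $b_i=1$ gives $g_iy_i\ge\lambda k_i^2/2$. For $c\ne0$ it follows that
$$\frac\lambda2\,\mathbb E\Bigl[\sum_{\text{Case 3}}q_ik_i^2\Bigm|c\Bigr]\le\mathbb E[g^Ty\mid c]\le w(T_c)\le6\sqrt{Ka\rho}.$$
So these steps contribute $O(\sqrt{KH})$.

Altogether, the probability of abortion is at most $\varepsilon/4+O(K/H+\sqrt{K/H})$. This proves the claim.

*Step 3: The list.* Call $z\in Z$ *served* if the probability of abortion given $z$ is at most $\varepsilon$. These probabilities, and the numbers $k_i$, can be computed by traversing the tree of unaborted strings. The tree has at most $(n+1)4^H$ nodes.

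Try $H=\bar k^2,\bar k^2+1,\dots$ until at least half of $Z$ is served. By Step 2 and Markov's inequality, this happens with $H=O(K)$.

Let $\theta=\min_Zf$, so that $f^*\le\theta\le f^*+\rho$. For each served $z$ and each complete unaborted string, list the at most $2^H$ possible final vectors $y$. Retain those for which $s=\|y\|_1>0$ and
$$s\max\{f(y/s)-\theta,0\}+(s-1)^2\le2\rho/\varepsilon.\tag{3.6}$$
Put the corresponding points $y/s$ into $Y'$, removing repetitions.

A retained vector has $s=O(1)$, and hence $\Gamma(y)\le2\rho/\varepsilon+s\rho=O(\rho)$. For a fixed string, all the retained vectors belong to $\lambda\mathbb Z^n$ and vanish outside one set of at most $H$ coordinates. By Theorems 3.2(i) and 2.3, their number is at most
$$\exp\bigl(K+H/4+O(K\rho/\lambda^2H)\bigr)=2^{O(K)}.$$
As there are at most $4^H$ strings, only $2^{O(K)}$ points are put into $Y'$.

Fix a served $z$. The left side of (3.6) is at most $\Gamma(y)$. By (3.4), the probability that the process is aborted or violates (3.6) is at most $2\varepsilon$. Under the measure with density $s$, the Cauchy–Schwarz inequality bounds this probability by $\sqrt{2\varepsilon(1+v)}<1/72$, and the event $y=0$ has probability zero. Theorem 3.1(i) now gives the required walk, of cost at most $24\varepsilon\rho<\rho/960$.

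Delete the served points from $Z$ and repeat the construction. After at most $1+\log_2|Z|$ passes no point remains. The bounds on $|Y'|$ and on the work follow, since $n\le e^K$. ∎

## 4. CRITERIA FOR MINIMALITY AND COPOSITIVITY

We now give the method, the matching lower bound, and the resulting test for matrices. Put $L=\lceil\log_2(8/\delta)\rceil$.

**THEOREM 4.1.** *There is a deterministic method which, given $\delta$ and access to the values of a semiconcave function $f$, finds $y\in\Delta$ with $f(y)\le f^*+\delta$. It uses at most $2^{O(K)}L^{O(1)}$ operations, where $K=K(f,\delta)$ need not be known.*

*Proof.* For a finite set $Y\subset\Delta$, an *expression* is a finite rooted tree in which every inner node has twelve children and every leaf is labeled with a point of $Y$. The value of an inner node is the average of the values of its children. Let $\ell_Y(x)$ be the least number of leaves in an expression with value $x$, or $\infty$ if there is none. Thus $\ell_Y=1$ on $Y$ and $\ell_Y\ge12$ elsewhere.

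Start with $Y=\{e_1,\dots,e_n\}$ and $\tau=4$. While $\tau>\delta/2$, perform the following round.

1. Form $Z=\{z:\ell_Y(z)\le1728,\ f(z)\le\min_Yf+78\tau\}$.
2. Compute $Y'$ from $Z$ by Theorem 3.3, with $\rho=80\tau$.
3. Replace $Y$ by $Y\cup Y'$ and $\tau$ by $\tau/2$.

At the end, return a point of $Y$ with the least value of $f$.

*Correctness:* We show that the following property holds initially and after each round.

> (P) From every $x\in\Delta$ there is a walk of cost at most $\max\{\tau,\gamma(x)\}$ whose endpoint $y$ satisfies $\mathbb E\,\ell_Y(y)\le2$.

Initially we may move from $x$ to $e_i$ with probability $x_i$, at cost at most $4$.

Suppose that (P) holds. The walk from a minimizer ends in $Y$ with probability at least $1/2$. By (3.2),
$$\min_Yf\le f^*+2\tau.\tag{4.1}$$
Hence $Z\subset N(80\tau)$, and Theorem 3.3 applies. Averaging twelve copies of a walk in (P), we also obtain the following.

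> (Q) From every $x\in\Delta$ there is a walk of cost at most $\max\{\tau,\gamma(x)\}/12$ whose endpoint $y$ satisfies $\mathbb E\,\ell_Y(y)\le24$.

We verify (P) for $Y\cup Y'$ and $\tau/2$. If $\gamma(x)\ge\tau$, the old walk will do. If $\gamma(x)<\tau$, we join three walks.

First follow (Q) from $x$ to a point $z$. Then $\mathbb E\gamma(z)\le13\tau/12$. Each of the events $\gamma(z)>78\tau$ and $\ell_Y(z)>1728$ has probability at most $1/72$. Outside these events, $z\in Z$.

Next, if $z\in Z$, follow the walk of Theorem 3.3, whose cost is at most $\tau/12$. Otherwise stay at $z$. The point $y$ reached satisfies
$$\Pr(y\notin Y')\le3/72=1/24,\qquad \mathbb E\gamma(y)\le7\tau/6.$$

Finally, if $y\notin Y'$, follow (Q) from $y$.

The total cost is at most
$$\frac\tau{12}+\frac\tau{12}+\frac{\tau+7\tau/6}{12}<\frac\tau2.$$
The mean of $\ell_{Y\cup Y'}$ at the endpoint is at most $1+24/24=2$. This proves (P). At termination, (4.1) gives the required accuracy.

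*Work:* There are $L$ rounds, and each lists $O(|Y|^{1728})$ expressions. By Theorem 3.3, a round adds at most $B\log 2|Y|$ points to $Y$, where $B=2^{O(K)}$ and we may take $B\ge n$. The final size therefore satisfies $|Y|\le B+LB\log 2|Y|$. Hence $|Y|=O(L^2B^2)$, and the bound follows. ∎

**DEFINITION 4.1.** A $C^\infty$ function $h$ on $\mathbb R^n$ is *admissible* if $|\partial_i\partial_jh|\le1$ for all $i,j$. A finite set $Y\subset\Delta$ is a *local $\delta$-certificate* for $f$ if
$$\min_\Delta(f+h)\ge f^*-\delta$$
for every admissible $h$ that vanishes in a neighborhood of $Y$. The least size of such a set is denoted $M(f,\delta)$.

**REMARK 4.1.** Consider a deterministic method that learns about a function only through values and derivatives at points of $\Delta$. Suppose that it finds a $\delta$-minimizer of $f+h$ for every admissible $h$. Then the points it examines on input $f$, together with its output, form a local $\delta$-certificate. Indeed, if $h$ vanishes near these points, the method gives the same output on $f+h$, and the value there is at least $f^*$. Thus the method examines at least $M(f,\delta)-1$ points, even if it was designed for this particular $f$.

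**THEOREM 4.2.** *If $f$ is semiconcave, $K=K(f,\delta)$, and $M=M(f,\delta)$, then*
$$K=O(\log 2nM)\qquad\text{and}\qquad M\le2^{O(K)}L^{O(1)}.$$
*In particular, the method of Theorem 4.1 uses at most $(nML)^{O(1)}$ operations.*

*Proof.* The function $(f+h)/2$ is semiconcave for every admissible $h$. Apply Theorem 4.1 to it with accuracy $\delta/2$. Remarks 3.2 and 4.1 then give the second bound.

For the first bound, let $Y$ be a local $\delta$-certificate with $M$ points. Fix a smooth function $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Let $\tau\ge\delta$ and $x\in N(\tau)$. For a nonnegative definite matrix $B$ with diagonal elements at most one, put
$$Q_B(y)=(y-x)^TB(y-x),\qquad h(y)=-3\tau\,\chi(Q_B(y)/r^2).$$
We have $|b_{ij}|\le1$ and $|(B(y-x))_i|^2\le Q_B(y)$. The second partial derivatives of $h$ are therefore $O(\tau/r^2)$. So $h$ is admissible for $r^2=C\tau$ with a suitable absolute constant $C$.

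Since $(f+h)(x)<f^*-\delta$, the function $h$ cannot vanish in a neighborhood of $Y$. Hence some $y\in Y$ has $Q_B(y)\le r^2$.

The matrices $B$ form a compact convex set, and $Q_B$ is linear in $B$. By the minimax theorem there is one probability distribution on $Y$ with $\mathbb EQ_B(y)\le r^2$ for all $B$. Take first $B=I$, and then $B=uu^T$ with $u\in\{-1,1\}^n$. This gives
$$\mathbb E\|y-x\|_2^2\le r^2,\qquad \|\mathbb Ey-x\|_1\le r.$$
Choose $y^0\in Y$ with $\|y^0-x\|_2\le r$. Then $\mathbb E\|y-y^0\|_2\le2r$, so that
$$x\in y^0+2r\operatorname{conv}\Bigl(\{0\}\cup\Bigl\{\frac{y-y^0}{\|y-y^0\|_2}:y\in Y,\ y\ne y^0\Bigr\}\Bigr)+rB_1.$$
As $y^0$ runs through $Y$, these $M$ sets cover $N(\tau)$. Each has width at most
$$2r\sqrt{2\log M}+r\sqrt{2\log 2n}=O\bigl(\sqrt{\tau\log 2nM}\bigr).$$
Hence $K=O(\log 2nM)$. ∎

**THEOREM 4.3.** *Let $A=A^T$ be an $n\times n$ integer matrix with $|a_{ij}|\le a$, where $a$ is a positive integer. Put*
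$$f(x)=x^TAx/a,\qquad \delta=\tfrac13\bigl((n+1)a\bigr)^{-n-2},$$
*and let $y$ be the point found in Theorem 4.1. Then*

(i) *$A$ is not copositive if and only if $f(y)<0$;*

(ii) *$A$ is strictly copositive if and only if $f(y)>\delta$.*

*The test takes $2^{O(K(f,\delta))}(\log 4a)^{O(1)}$ arithmetic operations and comparisons. This number is polynomial in $n$, $\log 4a$, and $M(f,\delta)$.*

*Proof.* Let $x$ be a minimizer with minimal support $S$, and let $\mathbf 1$ be a vector of ones. Then
$$A_{SS}x_S-af^*\mathbf 1=0,\qquad \mathbf 1^Tx_S=1.$$
As a linear system for $x_S$ and $af^*$, this is nonsingular. Otherwise there would be a $d\ne0$ with $\mathbf 1^Td=0$ and $A_{SS}d$ a multiple of $\mathbf 1$. Moving from $x$ along $d$ would then preserve the value and reduce the support.

The determinant of the system is an integer of modulus at most $((n+1)a)^{n+1}$. By Cramer's rule, either $f^*=0$ or $|f^*|\ge3\delta$. Since $f^*\le f(y)\le f^*+\delta$, (i) and (ii) follow. The bounds on the work follow from Theorems 4.1–2, because $L=O(n\log 2na)$ and an evaluation of $f$ takes $O(n^2)$ operations. ∎

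As with the outer criteria of [18], a negative answer comes with a ray on which copositivity fails, namely the ray through $y$.

**EXAMPLE 4.1.** Let $f$ be semiconcave, with minimizers $x^1,\dots,x^m$ whose supports $S_1,\dots,S_m$ have at most $k$ elements. Suppose that, for some $0<\mu\le1$ and all $x\in\Delta$,
$$\gamma(x)\ge\mu\min_j\Bigl(\|(x-x^j)_{S_j}\|_2^2+\Bigl(\sum_{i\notin S_j}x_i\Bigr)^2\Bigr).$$
Then $N(\tau)$ is covered by $m$ sets of width at most $\sqrt{\tau/\mu}\,(\sqrt k+\sqrt{2\log 2n})$. Hence the work is at most $m^{O(1)}(2^kn)^{O(1/\mu)}L^{O(1)}$. For fixed $\mu$, this is polynomial in $n$, $m$, and $L$ when $k=O(\log n)$, whereas there are $\binom nk$ supports of size $k$. The method is not told $m$, $k$, or $\mu$, and its answer is correct whether or not the assumption holds.

We close this section with a comparison with earlier methods. By Remark 3.2, the work in Theorem 4.1 never exceeds $n^{O(1/\delta)}$, the order of the grid methods in [2], [7], and [14]. In branch and bound, the accumulation of cells near the minimizers is known as the cluster problem [8]. Theorem 4.2 measures the part of this cost that no local method can avoid, and Theorem 4.1 attains it up to a polynomial.

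The criteria of [3] and [18] use algebraic properties of $A$ and are not subject to Remark 4.1. For example, let $A=I$ and $\delta\le n^{-2}$. Theorem 3.2(ii), applied to the barycenter, gives $K=\Omega(n)$, although a test for positive definiteness settles this matrix at once.

## 5. ADDITIONAL RESULTS

The effective dimension of any semiconcave function is bounded after a random linear perturbation, uniformly in the accuracy. This is a smoothed analysis in the sense of [17]. For quadratic forms whose matrix is entirely random, see [5]. The first step of the proof is a rotation argument of the kind used by Chatterjee, Dembo, and Ding [4]; see also [15].

**THEOREM 5.1.** *Let $f$ be semiconcave, $\sigma>0$, and $0<\eta<1$. Put $f_g(x)=f(x)-\sigma g^Tx$, where $g$ is a standard normal vector. With probability at least $1-\eta$, for all $\delta$ simultaneously,*
$$K(f_g,\delta)\le1+\log 2n+\frac{47\sqrt{\log 2n}}{\sigma\eta}.$$
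*On this event, the global minimum of $f_g$ is found to accuracy $\delta$ in $(nL)^{O(1)}\exp O(\sqrt{\log n}/\sigma\eta)$ operations.*

*Proof.* Let $\psi(g)=-\min_\Delta f_g$, a Lipschitz function of $g$. Let $N_g(\tau)$ be the set $N(\tau)$ belonging to $f_g$. We use the Ornstein–Uhlenbeck semigroup
$$P_t\psi(g)=\mathbb E_z\,\psi\bigl(e^{-t}g+\sqrt{1-e^{-2t}}\,z\bigr),$$
where $z$ is standard normal. Restricting the minimum in the definition of $\psi$ to $N_g(\tau)$, we obtain
$$P_t\psi(g)\ge\psi(g)-\tau-\sigma t\|g\|_\infty+\sigma\sqrt{1-e^{-2t}}\;w(N_g(\tau)).\tag{5.1}$$

Put $m=\sqrt{2\log 2n}$, so that $\mathbb E\|g\|_\infty\le m$, and put $a=3\sigma m/\eta$. The function $u_t=(P_t\psi-\psi)/t$ has mean zero. By (5.1) with $\tau=0$, it is at least $-\sigma\|g\|_\infty$. Hence $\mathbb E|u_t|\le2\sigma m$.

Since $u_{kt}=k^{-1}\sum_{j<k}P_t^ju_t$, Theorem 2.2 gives
$$\Pr\bigl(\sup_ku_{kt}>a\bigr)\le2\eta/3.$$
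These events increase as $t$ runs through $1/2,1/4,\dots$, and $u_t$ is continuous in $t>0$. Thus $\Pr(\sup_{t>0}u_t>a)\le2\eta/3$. Also, $\Pr(\sigma\|g\|_\infty>a)\le\eta/3$.

Outside these two events, (5.1) gives
$$\sigma\sqrt{1-e^{-2t}}\;w(N_g(\tau))\le\tau+2at\qquad\text{for all }t,\tau>0.$$
If $\tau\le a$, take $t=\tau/a$ and use $1-e^{-2t}\ge0.86\,t$. This yields
$$w(N_g(\tau))^2\le11a\tau/\sigma^2.$$
If $\tau>a$, the same bound holds because $w(\Delta)\le m\le a/\sigma$. Each $N_g(\tau)$ may therefore serve as its own cover, and the bound on $K$ follows. Since $f_g$ is semiconcave, Theorem 4.1 gives the bound on the work. ∎

For fixed $\sigma$, the work is thus polynomial in $n$ and $L$ with probability $1-O(1/\sqrt{\log n})$. For fixed $\eta$, it is polynomial whenever $\sigma\ge1/\sqrt{\log n}$. The following result shows that the term $\sqrt{\log n}/\sigma$ in the bound for $K$ cannot be reduced.

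**THEOREM 5.2.** *Let $f(x)=x^Tx$, let $n$ be sufficiently large, and let $n^{-1/4}\le\sigma\le1$. With probability at least $1/2$, we have $K(f_g,\delta)=\Omega(\sqrt{\log n}/\sigma)$ for all sufficiently small $\delta$.*

*Proof.* The minimizer has coordinates $x_i=\frac\sigma2\max(g_i-u^*,0)$, where $u^*$ is determined by $\sum_ix_i=1$. Put $k=\lfloor\sqrt{\log n}/5\sigma\rfloor$, and choose $u$ with $\Pr(g_1>u)=2k/n$. For large $n$ we have $k\ge8$ and $u\ge\sqrt{\log n}$.

By Chebyshev's inequality, with probability at least $3/4$ at least $k$ of the $g_i$ exceed $u$. The mean excess of a standard normal variable over $u$ is at most $1/u$. So, with probability at least $3/4$,
$$\sum_i\max(g_i-u,0)\le8k/u<2/\sigma,$$
which implies $u^*<u$.

When both events occur, the minimizer has at least $k$ positive coordinates. Let $\lambda$ be the smallest of them. For $\delta\le\lambda^2$, Theorem 3.2(ii) with $\tau=\delta$ gives $k=O(K)$. ∎

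## REFERENCES

1. F. Bachoc, T. Cesari, and S. Gerchinovitz, Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates, in *Advances in Neural Information Processing Systems* 34, 2021.
2. I. M. Bomze and E. de Klerk, Solving standard quadratic optimization problems via linear, semidefinite and copositive programming, *J. Global Optim.* 24:163–185 (2002).
3. S. Bundfuss and M. Dür, Algorithmic copositivity detection by simplicial partition, *Linear Algebra Appl.* 428:1511–1523 (2008).
4. S. Chatterjee, A. Dembo, and J. Ding, On level sets of Gaussian fields, arXiv:1310.5175, 2013.
5. X. Chen, Exactness of the DNN relaxation for random standard quadratic programs, arXiv:2605.11456, 2026.
6. T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, Hoboken, N.J., 2006.
7. E. de Klerk, M. Laurent, and P. A. Parrilo, A PTAS for the minimization of polynomials of fixed degree over the simplex, *Theoret. Comput. Sci.* 361:210–225 (2006).
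8. K. Du and R. B. Kearfott, The cluster problem in multivariate global optimization, *J. Global Optim.* 5:253–265 (1994).
9. N. Dunford and J. T. Schwartz, *Linear Operators, Part I*, Interscience, New York, 1958.
10. R. Eldan, Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations, *Geom. Funct. Anal.* 28:1548–1596 (2018).
11. P. Hansen, B. Jaumard, and S.-H. Lu, On the number of iterations of Piyavskii's global optimization algorithm, *Math. Oper. Res.* 16:334–350 (1991).
12. M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, 1991.
13. K. G. Murty and S. N. Kabadi, Some NP-complete problems in quadratic and nonlinear programming, *Math. Programming* 39:117–129 (1987).
14. Yu. Nesterov, Random walk in a simplex and quadratic optimization over convex polytopes, CORE Discussion Paper 2003/71, 2003.
15. H. Ota, Sharp bounds for near-maximizers of Gaussian processes, arXiv:2611.16233, 2026.
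16. G. Pisier, Remarques sur un résultat non publié de B. Maurey, in *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé V, École Polytechnique, Palaiseau, 1981.
17. D. A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time, *J. ACM* 51:385–463 (2004).
18. H. Väliaho, Criteria for copositive matrices, *Linear Algebra Appl.* 81:19–34 (1986).
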